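\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\Pop}{\mathsf{Pop}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Space Complexity of Interactive Private Data Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory is needed to answer $k$ arbitrary, adaptively chosen counting queries on a database of $n$ records from a universe of size $N$. Private multiplicative weights and the Frieze/Kannan mechanism both store a hypothesis with $N$ entries. We give an $(\eps,\delta)$-differentially private mechanism that uses only $\tO(N^{1/3})$ space, including all that it keeps of the database, and $\tO(N^{1/3})$ expected time per query. It works once $n\ge\tO(N^{1/3})$, and its dependence on $k$ is polylogarithmic. The mechanism rests on the observation that a random sample of a clipped Frieze/Kannan hypothesis can be maintained without storing the hypothesis or any past query.

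The exponent $1/3$ is optimal. At small constant error, every mechanism, private or not, needs $\Omega(\min\{n,\sqrt{k},N^{1/3}\})$ bits. On smaller databases privacy costs more: a private mechanism that answers $Cn^2$ queries needs $\Omega(N/n^2)$ bits, even with free access to the database. We match this bound up to polylogarithmic and $k^{o(1)}$ factors whenever $n$ exceeds such a factor. The lower bounds use no cryptographic assumption and put no limit on running time. As a consequence, the space complexity of adaptive data analysis at small constant error, given enough samples, is $\widetilde\Theta(\min\{\sqrt{k},N^{1/3}\})$.
\end{abstract}

\section{Introduction}

Suppose a curator holds $n$ sensitive records from a universe $\X$ of size $N$, such as the edges of a social network. An analyst repeatedly names a subset of $\X$ and asks what fraction of the records lie in it, choosing each query in light of the earlier answers. Independent noise preserves differential privacy \cite{DMNS06} for about $n^2$ such queries. The mechanisms that go further \cite{RR10,HR10,GRU12} learn from the queries as they arrive. Gupta, Roth and Ullman \cite{GRU12} identified their common core, the \emph{iterative database construction} (IDC). An IDC corrects a hypothesis database whenever a query exposes an error in it, and it needs few corrections. Privacy is spent only on the corrections.

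This approach has a cost in memory. The hypothesis is a histogram with $N$ entries, which can be far larger than the database, and the curator must keep it for as long as queries arrive. Some state is unavoidable \cite{DNV12}. We ask how much.

The question is interesting even without privacy. At constant error, a sample of $O(\log k)$ records answers $k$ queries that are fixed in advance. A summary that is right on all queries at once needs $\Omega(N)$ bits when $n$ is large. Adaptive queries lie between these cases, and a sample protected by noise handles them in space $\tO(\sqrt k)$ \cite{DFHPRR15,BNSSSU16}. One might expect the space to keep growing as a power of $k$ until it reaches $N$.

We show that this growth stops at $N^{1/3}$. The IDC that achieves this is the Frieze/Kannan construction of \cite{GRU12}. It was introduced for dense graphs, and on sparse databases it makes far more corrections than multiplicative weights. Its error bound becomes nontrivial when $n$ passes $N^{1/3}$. Our results show that this same threshold, up to logarithmic factors, limits every private mechanism whose memory is nearly linear in the size of the database. Table~\ref{tab} lists the bounds.

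\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
& Multiplicative & \multicolumn{2}{c|}{This paper}\\ \cline{3-4}
Databases & weights \cite{HR10} & Upper bound & Lower bound\\ \hline
$n\gtrsim N^{1/3}$ & $N$ & $N^{1/3}$ & $N^{1/3}$\\ \hline
$n\gtrsim N^{1/3}$, no repeated records & $N$ & $\sqrt{N/n}$ & $\sqrt{N/n}$\\ \hline
$k^{o(1)}\lesssim n\le N^{1/3}$ & $N$ & $k^{o(1)}N/n^2$ & $N/n^2$\\ \hline
\end{tabular}
\caption{Space for privately answering $k\ge CN^{2/3}$ adaptive counting queries, with constant $\eps$ and small constant error. Polylogarithmic factors are omitted. The first two lower bounds hold without privacy.}
\label{tab}
\end{table}

\subsection{Our Results and Techniques}

Errors are measured as fractions of $n$, and $\alpha$ and $\beta$ denote the error and the failure probability. Put $\Lambda=\ln(Nnk/(\alpha\beta\eps\delta))$. The notation $\tO$ hides a polynomial in $1/\alpha$, $1/\eps$ and $\Lambda$, and $\Gamma$ is a fixed, sufficiently large such polynomial. The letters $c$ and $C$ denote small and large absolute constants. Section~\ref{sec:prelim} defines the model.

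\begin{theorem}\label{thm:upper}
If $n\ge\Gamma N^{1/3}$, there is an $(\eps,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-accurate for $k$ adaptive counting queries, with space and expected time per query $\tO(N^{1/3})$. If in addition $n\le N$ and accuracy is required only for databases without repeated records, both bounds become $\tO(\sqrt{N/n})$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\alpha+\beta\le1/30$. Every mechanism with space $S$ that is $(\alpha,\beta)$-accurate for $k$ adaptive counting queries has $S+1\ge c\min\{n,\sqrt k,N^{1/3}\}$. If $n\le N$ and accuracy is required only for databases without repeated records, then $S+1\ge c\min\{n,\sqrt k,\sqrt{N/n}\}$.
\end{theorem}

\begin{theorem}\label{thm:trade}
\emph{(a)} Let $\alpha+\beta\le 1/30$ and $k\ge Cn^2$. Every $(1,1/40)$-differentially private mechanism that is $(\alpha,\beta)$-accurate for $k$ adaptive counting queries has $S+1\ge cN/n^2$, even if it may read the database at all times free of charge.

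\emph{(b)} Let $\Gamma'=2^{C\sqrt{\log k}}\,\Gamma$. If $\Gamma'\le n\le\Gamma'N^{1/3}$, there is an $(\eps,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-accurate for $k$ adaptive counting queries and uses space $2^{O(\sqrt{\log k})}\,\tO(N/n^2)$.
\end{theorem}

Part (a) gives an unconditional exponential separation between private and non-private space. Take $k=Cn^2$ and let $n$ be a large enough power of $\log N$. Then $n\lceil\log_2N\rceil$ bits answer every query exactly. Accurate private mechanisms exist \cite{HR10}, but all of them need $N/\mathrm{polylog}\,N$ bits.

The upper bound has two ingredients. The first is that a Frieze/Kannan update adds or removes the same tiny weight at every point of the query. If we clip the hypothesis to a box, each coordinate becomes a bounded stack of equal tokens. The fate of a token depends only on the updates made after it was created. We can therefore follow a random sample of the tokens and forget everything else (Section~\ref{sec:stacks}).

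An adaptive analyst would soon learn a sample that was used to answer every query. The second ingredient is a cascade of hypotheses with halving lifetimes, each learning from the one above it (Section~\ref{sec:cascade}). A sample is exposed only through its own corrections and those of its two children. Every correction is also applied to all deeper levels. The clipped update is nonexpansive, so a child loses no progress when its parent moves, and the errors of the levels merely add. If no point has mass above $\theta$, a hypothesis needs about $N\theta$ corrections, which a sample of size about $\sqrt{N\theta}$ can withstand. Storing the heavier points takes space about $1/\theta$. The two costs balance at $\theta=N^{-1/3}$.

The lower bounds run an interactive fingerprinting attack in which each user's bit is hidden at a secret position in a row of random bits (Section~\ref{sec:lower}). A mechanism with little memory finds few of these positions. The main obstacle is that its initial state can be any function of all the positions. We handle this by leaving a random half of the users idle. This lets us condition on the positions of the other active users without revealing the position of the user under study.

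Our lower bounds are for constant error and for the class of all counting queries. They need not hold for a class whose queries have short descriptions, since a hypothesis can then be stored as a list of updates. We have not optimized the polynomial dependence on $1/\alpha$ in the upper bounds.

\subsection{Related Work}

Most work following \cite{GRU12} concerns accuracy and running time. See \cite{EKKL20,EKK26,LM26} for synthetic graphs and \cite{Fit26,NT26} for general linear queries. Hardt and Rothblum \cite{HR10} subsample the universe to handle smooth databases, with accuracy for non-adaptive queries. Dwork, Naor and Vadhan \cite{DNV12} show that over a large universe a stateless private mechanism answers only about $n^2$ queries.

The closest work is by Dinur, Stemmer, Woodruff and Zhou \cite{DSWZ23}. They separate private from non-private space, and they prove an $\Omega(\sqrt k)$ space bound for adaptive data analysis. Their results use cryptographic assumptions and apply to efficient mechanisms on a large universe. Ours use long queries instead, apply to all mechanisms, and identify the dependence on $N$. Epasto, Lyu and Manurangsi \cite{ELM26} prove unconditional space bounds for different problems, under user-level privacy.

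We borrow several ideas. Using privacy to hide an algorithm's own coins is due to Hassidim et al.\ \cite{HKMMS20}. Ben-Eliezer, Eden and Onak \cite{BEO22} combine it with explicit storage of sparse inputs. Gribelyuk et al.\ \cite{GLWYZ26} protect linear sketches for the second moment by a recursion in which learners are trained from the adversary's own updates, and our cascade follows the same plan. Treating a counting query as a Euclidean inner product would, however, call for a sketch of size about $N\theta$. The stack representation is what allows $\sqrt{N\theta}$. A similar square root is the memory threshold for learning with experts against an adaptive adversary \cite{PR23}.

Our attack has the form of those of Hardt and Ullman \cite{HU14} and Steinke and Ullman \cite{SU15}, which build on fingerprinting codes \cite{Tar03}. We replace their encryption by a hiding scheme in the spirit of the bounded-storage model \cite{Mau92}, and analyze it with Shamir's hide-and-seek argument \cite{Sha14}.

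\section{Preliminaries}\label{sec:prelim}

We assume $N,k\ge2$ and $\alpha,\beta,\eps,\delta\in(0,1]$. A database is a tuple $D=(x_1,\dots,x_n)\in\X^n$, and $P$ is its histogram divided by $n$. Databases are adjacent if one is obtained from the other by replacing a record. A \emph{counting query} is a function $q:\X\to\{0,1\}$. For $w\in\mathbb{R}^\X$ we write $q(w)=\sum_xq(x)w(x)$. The constant query is $\one$, and the \emph{mass} of $w\ge0$ is $|w|=\one(w)$.

\begin{definition}[Space]
A mechanism reads $D$ during a setup phase and produces a state. After that it has no access to $D$. In each of $k$ rounds it is given the round number and read-only access to a query, and it produces an answer and a new state. It uses \emph{space $S$} if every state is a string of $S$ bits.
\end{definition}

Our lower bounds allow the mechanism unlimited time and scratch memory within a round, and a secret read-only random tape that does not count toward $S$. Our upper bounds count scratch memory and use only fresh coins. Evaluating a query at one point and drawing one random number each take unit time.

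\begin{definition}[Privacy and accuracy]
An \emph{analyst} chooses each query as a randomized function of the previous answers. A mechanism is \emph{$(\eps,\delta)$-differentially private} if $\Pr_D[E]\le e^\eps\Pr_{D'}[E]+\delta$ for every analyst, all adjacent $D,D'$, and every event $E$ in the analyst's view. It is \emph{$(\alpha,\beta)$-accurate} if, for every $D$ and every analyst, with probability at least $1-\beta$ every query $q$ receives an answer within $\alpha$ of $q(P)$.
\end{definition}

A statistic has \emph{sensitivity} $\Delta$ if it changes by at most $\Delta$ between adjacent inputs. We write $\Lap(\sigma)$ for a random variable with density $e^{-|x|/\sigma}/(2\sigma)$. A \emph{tester} of scale $\sigma$ first draws $\nu_0\sim\Lap(\sigma/2)$. To test a statistic $g$ against a threshold $T$, it draws a fresh $\nu\sim\Lap(\sigma)$ and reports \emph{positive} if $g+\nu\ge T+\nu_0$, and \emph{negative} otherwise. It stops after its first positive report.

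\begin{theorem}[\cite{DMNS06}; {\cite[Theorem 3.23]{DR14}}]\label{thm:sv}
For statistics of sensitivity $\Delta$, releasing $g+\Lap(\sigma)$ is $(\Delta/\sigma,0)$-differentially private. A tester of scale $\sigma$ is $(4\Delta/\sigma,0)$-differentially private, however many adaptive tests it performs.
\end{theorem}

\begin{theorem}[\cite{DRV10}; \cite{VW21} for interleaving]\label{thm:comp}
Take $r$ interactive mechanisms with independent coins, each $(\eps_1,0)$-differentially private with $\eps_1\le1$. For every $\delta'>0$, any adaptively interleaved interaction with them is $(\eps_1\sqrt{2r\ln(1/\delta')}+2r\eps_1^2,\ \delta')$-differentially private.
\end{theorem}

Mutual information $I(\cdot\,;\cdot)$ and relative entropy $\KL$ are in nats. Pinsker's inequality bounds total variation distance by $\sqrt{\KL/2}$.

\section{Iterative Database Constructions with Stacks}\label{sec:stacks}

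We first describe a family of hypotheses that can be sampled without being stored.

\begin{definition}[Stack structure]
The parameters are a height limit $Z\in\mathbb{N}\cup\{\infty\}$, numbers $\mu\in(0,1/N]$ and $R\ge1$, and weights $f(d)\in[\mu,R\mu]$ for $0\le d<Z$. Each $x\in\X$ has a stack of tokens, initially empty. The \emph{depth} of a token is the number of tokens above it. If the stack at $x$ has height $h(x)$, the \emph{hypothesis} is $w(x)=\sum_{d<h(x)}f(d)$. There are two operations, each acting on the stacks with $q(x)=1$.
\begin{itemize}
\item $\Push(q)$ puts a new token on top, and discards the bottom token if the height now exceeds $Z$.
\item $\Pop(q)$ removes the top token, if there is one.
\end{itemize}
\end{definition}

Fix an integer $t$, and \emph{mark} each new token independently with probability $\pi=\min\{1,tR\mu\}$. We store only the list of pairs $(x,d)$ giving the location and depth of each marked token. We estimate $q(w)$ by
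\begin{equation}\label{eq:est}
\widehat q=\frac1\pi\sum_{(x,d)\text{ marked}}f(d)\,q(x).
\end{equation}

\begin{lemma}\label{lem:list}
The list can be updated from the old list and the current query alone, in expected time $\tO(\text{length of the list}+tR)$. Its length is at most $tR\cdot\widehat\one$. If $\pi=1$ then $\widehat q=q(w)$. Otherwise, changing one mark changes $\widehat q$ by at most $1/t$.
\end{lemma}

\begin{proof}
For each pair with $q(x)=1$, increase $d$ by one on a push and decrease it by one on a pop. Delete the pair if $d$ becomes $Z$ or $-1$. On a push, also select each point of $\X$ with probability $\pi$, using geometric skips, and add $(x,0)$ for each selected $x$ with $q(x)=1$. The expected number selected is $\pi N\le tR$. Each marked token contributes at least $\mu/\pi\ge1/(tR)$ to $\widehat\one$. It contributes at most $R\mu/\pi$ to any estimate, and this equals $1/t$ when $\pi<1$.
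\end{proof}

Given a tolerance $\xi\in(0,1]$ and a cap $\theta\ge1/N$, the \emph{Frieze/Kannan stacks} have
\[
R=1,\qquad f\equiv\mu=\xi/N,\qquad Z=\lceil\theta/\mu\rceil .
\]
Their operations replace $w$ by $w\pm\mu q$ and clip each coordinate to $[0,Z\mu]$, where $\theta\le Z\mu\le2\theta$. Without the clipping this is the IDC that \cite{GRU12} derives from \cite{FK99}. Part (i) below is its usual potential argument.

\begin{lemma}\label{lem:fk}
The Frieze/Kannan stacks have the following properties.
\begin{enumerate}
\item[(i)] Let $w^*\in[0,Z\mu]^\X$. If $q(w^*-w)\ge\xi$, then $\Push(q)$ lowers $\|w^*-w\|_2^2$ by at least $\xi^2/N$. If $q(w-w^*)\ge\xi$, the same holds for $\Pop(q)$.
\item[(ii)] Applying the same operation to two structures does not increase the Euclidean distance between their hypotheses.
\end{enumerate}
\end{lemma}

\begin{proof}
Clipping is $1$-Lipschitz in each coordinate, which gives (ii). It also fixes $w^*$. So after the push in (i), the squared distance is at most
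\[
\|w^*-w-\mu q\|_2^2\le\|w^*-w\|_2^2-2\mu\xi+\mu^2N=\|w^*-w\|_2^2-\xi^2/N .
\]
The pop is symmetric.
\end{proof}

\section{Query Release in Small Space}\label{sec:cascade}

Algorithm~\ref{alg} has levels $0,1,\dots,L$. Level $0$ represents $w_0=P-H$, where $H$ is a private estimate of the heavy part of $P$. Each level $\ell\ge1$ is a stack structure. Its hypothesis $w_\ell$ appears only in the analysis, and the algorithm sees just the estimates $\widehat q_\ell$ of \eqref{eq:est}.

Level $\ell\ge1$ is emptied every $b^{L-\ell+1}$ rounds, where $b$ is an integer with $b^L\ge k$. We call each lifetime of a level a \emph{node}, and level $0$ the \emph{root}. The lifetimes are nested, so the nodes form a tree with at most $b$ children per node.

The other inputs are a tolerance $\xi$, a cap $\theta$, thresholds $T_1,\dots,T_L$, and the set $J(\ell)$ of levels that receive a correction made at level $\ell$. Either $J(\ell)=\{\ell,\dots,L\}$ for all $\ell$, or $J(\ell)=\{\ell\}$ for all $\ell$. We always have $L\le\lceil\log_2k\rceil$ and $\alpha/(8k)\le\xi\le1/4$. Set
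\begin{gather*}
M=L+3,\qquad
B=\left\lceil\frac{11M}{\xi^2}\Big(1+\ln R+\frac{N\theta}{R}\Big)\right\rceil,\qquad
t=\left\lceil\frac{C_2M\Lambda^{3/2}\sqrt{bB}}{\eps\xi^2}\right\rceil,\\
\sigma=\frac{\xi}{C_1\Lambda},\qquad \eps'=\frac{\eps\xi}{24M},\qquad\delta'=e^{-C_1\Lambda},
\end{gather*}
where $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. We require $n\ge t$.

\begin{algorithm}[t]
\caption{The Cascade Mechanism}\label{alg}
\textbf{Setup.} For each $x$, compute $\widetilde P(x)=P(x)+\Lap(4/(\eps n))$. Set $H(x)=\widetilde P(x)-\theta/4$ if $\widetilde P(x)\ge\theta/2$, and $H(x)=0$ otherwise. Mark each record independently with probability $t/n$. Keep the marked records and the nonzero entries of $H$. Define
\[
\widehat q_0=\frac1t\sum_{j\text{ marked}}q(x_j)-q(H).
\]
\textbf{Round $s$, on query $q$.} Each node below the root has its own tester of scale $\sigma$, and starts a new one after each positive report.
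\begin{enumerate}
\item Start a new, empty node at each level $\ell\ge1$ such that $b^{L-\ell+1}$ divides $s-1$.
\item For $\ell=1,\dots,L$, let level $\ell$ test $\widehat q_{\ell-1}-\widehat q_\ell$ and then $\widehat q_\ell-\widehat q_{\ell-1}$ against $T_\ell$. Stop at the first positive report and let $j$ be its level. If there is none, let $j=L+1$.
\item Answer $q(H)+\widehat q_{j-1}+\Lap(\sigma)$.
\item If $j\le L$, update every level in $J(j)$. Use $\Push(q)$ if the first of the two tests was positive, and $\Pop(q)$ if the second was.
\item After a push, let the levels $\ell\in J(j)$, in increasing order, test $\widehat\one_\ell$ against $\ell+1$. At the first positive report, apply $\Pop(\one)$ to every level in $J(\ell)$ and end the round.
\end{enumerate}
\textbf{Halting.} Halt as soon as a node has $B$ positive reports. Also halt on \emph{overflow}: more than $(M+1)tR$ marked items at one level, or more than $4/\theta$ nonzero entries in $H$. After halting, answer $0$.
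\end{algorithm}

By Lemma~\ref{lem:list} and the overflow rule, the space and the expected time per query are
\begin{equation}\label{eq:space}
\tO(tR+1/\theta).
\end{equation}

\begin{remark}
We write the noise as real-valued. To count bits, round each summand of an estimate down to a grid of width $e^{-O(\Lambda)}$ that contains $1/t$ and $1/n$, and use discrete Laplace noise on this grid. Sensitivities do not grow, and Theorem~\ref{thm:sv} holds with the same proof. Redraw any noise value larger than $C\Lambda$ times its scale. These changes can be absorbed into $\alpha$, $\beta$ and $\delta$, and every stored number then has $O(\Lambda)$ bits.
\end{remark}

\subsection{Privacy Analysis}

We need privacy both for the database and for the marks. The \emph{transcript} consists of the queries, the answers and the reports of all testers. It determines every stack, including the round in which each token was created. We regard the marks of a node below the root as independent bits indexed by a round and a point of $\X$. The marks of the root are indexed by the records.

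\begin{lemma}\label{lem:node}
Fix $H$ and an analyst, and run the mechanism without the overflow rule.
\begin{enumerate}
\item[(i)] For every fixed value of all marks, the transcript is $(\eps',\delta')$-differentially private as a function of $D$.
\item[(ii)] Fix $D$ and a node whose marking probability is less than $1$. The transcript is $(\eps',\delta')$-differentially private with respect to changing one mark of that node.
\end{enumerate}
\end{lemma}

\begin{proof}
The estimates of a node are used in only three places. It has at most $B$ testers of its own. Its children have at most $bB$ testers. Finally, it supplies at most $bB$ answers: each follows a positive report by a child, unless the node is at level $L$, where it lives for only $b$ rounds. The rest of the execution can be simulated without the node's marks. For the root, it can be simulated without $D$ as well.

Every statistic involved has sensitivity $1/t$ to the change in question. By Theorem~\ref{thm:sv}, we are interleaving at most $r=3bB$ mechanisms with parameter $\eps_1=4/(t\sigma)$. Our choice of $t$ gives $\eps_1\sqrt{2r\ln(1/\delta')}\le\eps'/2$, and hence also $2r\eps_1^2\le\eps'/2$. Theorem~\ref{thm:comp} completes the proof.
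\end{proof}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg} is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{proof}
Replacing a record changes at most two coordinates of $P$, each by $1/n$. So $H$ is $(\eps/2,0)$-differentially private. Compose this with Lemma~\ref{lem:node}(i), using $\eps'\le\eps/2$ and $\delta'\le\delta$. For fixed marks, the overflow rule is a post-processing of $H$ and the transcript. The marks are independent of $D$, so we may average over them.
\end{proof}

\subsection{Utility Analysis}

Since the marks are private, the estimates stay accurate. This is an instance of the principle that privacy implies generalization \cite{DFHPRR15,BNSSSU16}. We need a version for sparse marks, and prove it by conditioning on one coordinate at a time, as in \cite{RRST16}.

\begin{lemma}\label{lem:gen}
Let $y_1,\dots,y_r$ be independent bits of mean $\pi\in(0,1)$, and let $Y$ be an $(\eps',\delta')$-differentially private function of them. Let $a_1,\dots,a_r\in[0,1/t]$ be functions of $Y$ with $\pi\sum_ia_i\le M$. Then
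\[
\Pr\Big[\Big|\sum_ia_i(y_i-\pi)\Big|>\frac\xi4\Big]\le\frac{4r\delta'}{\eps'}+2\exp\Big(-\frac{t\xi^2}{512M}\Big).
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $P_0$ and $P_1$ be the laws of $(Y,y_{<i})$ given $y_i=0$ and $y_i=1$. Let $E$ be the event that the likelihood ratio of $P_1$ to $P_0$ exceeds $e^{2\eps'}$. Privacy gives
\[
P_1(E)\le e^{\eps'}P_0(E)+\delta'\le e^{-\eps'}P_1(E)+\delta' .
\]
Hence $P_0(E)\le P_1(E)\le2\delta'/\eps'$. The same holds with $0$ and $1$ exchanged. Put $\pi_i=\Pr[y_i=1\mid Y,y_{<i}]$. By Bayes' rule and a union bound, except with probability $4r\delta'/\eps'$ we have $e^{-2\eps'}\pi\le\pi_i\le e^{2\eps'}\pi$ for all $i$. Call this event $G$. On $G$,
\[
\Big|\sum_ia_i(\pi_i-\pi)\Big|\le3\eps'M\le\frac\xi8
\qquad\text{and}\qquad\sum_ia_i^2\pi_i\le\frac{2M}{t}.
\]
Now condition on $Y$ and reveal the bits in order. Since $e^x\le1+x+x^2$ for $|x|\le1$, for every $|\lambda|\le t$ we get
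\[
\E\exp\Big(\lambda\sum_ia_i(y_i-\pi_i)-\lambda^2\sum_ia_i^2\pi_i\Big)\le1 .
\]
If $G$ holds and $|\sum_ia_i(y_i-\pi_i)|>\xi/8$, then the exponent exceeds $t\xi^2/(512M)$ for one of the two values $\lambda=\pm t\xi/(32M)$. Markov's inequality finishes the proof.
\end{proof}

The \emph{true value} of a test is its statistic with each estimate $\widehat q_\ell$ replaced by $q(w_\ell)$.

\begin{lemma}\label{lem:good}
Suppose that $\theta\ge16\ln(4N/\beta)/(\eps n)$, or else that $P\le\theta$ pointwise and the algorithm is run with $H=0$. Suppose also that a push adds at most $1$ to the mass of any hypothesis of mass at most $L+2$. Then, with probability at least $1-\beta$, the following hold for as long as the mechanism runs.
\begin{enumerate}
\item[(a)] We have $0\le w_0\le\theta$ pointwise and $|w_0|\le1$.
\item[(b)] We have $|w_\ell|\le M$ at all times, and $|w_\ell|\le\ell+1+\xi$ between rounds.
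\item[(c)] A test against $T$ has true value at least $T-\xi$ if it is positive, and at most $T+\xi$ if it is negative.
\item[(d)] Each answer is within $\xi/2$ of $q(H)+q(w_{j-1})$.
\item[(e)] There is no overflow.
\end{enumerate}
\end{lemma}

\begin{proof}
We analyze the mechanism without the overflow rule, which is enough once (e) is shown. Under the first hypothesis on $\theta$, all the noise in $\widetilde P$ is at most $\theta/4$ in magnitude, except with probability $\beta/4$. Then a point with $H(x)\neq0$ has $P(x)\ge\theta/4$ and $0\le w_0(x)\le\theta/2$. Any other point has $w_0(x)=P(x)\le3\theta/4$. This gives (a) and the bound on the support of $H$. Under the second hypothesis both are immediate.

The rounds use $O(kM)$ noise values. Each exceeds $\xi/4$ in magnitude with probability at most $e^{-C_1\Lambda/4}$. So all are at most $\xi/4$, except with probability $\beta/4$.

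For each round and each level, consider $\widehat q_\ell$ before Step 4 and $\widehat\one_\ell$ after Step 4. Apart from the known term involving $H$ at the root, each is a linear form in the marks of one node, and its coefficients are determined by the transcript. If the marking probability is $1$, the estimate is exact. Otherwise we apply Lemmas~\ref{lem:node}(ii) and~\ref{lem:gen}, setting the coefficients to zero if the mechanism has halted or the stacks have mass above $M$. There are at most $2kM$ forms, each in at most $\max\{n,kN\}$ marks, and $1/\eps'=e^{O(\Lambda)}$. So for large $C_1$ and $C_2$, except with probability $\beta/4$, every one of these estimates has error at most $\xi/4$ whenever its level has mass at most $M$.

On these events we argue by induction on the round. At the start of a round all masses are at most $L+2$, so they are at most $M$ throughout the round. A test involves at most two estimates and two noise values, which gives (c). An answer involves one of each, which gives (d). Also $\widehat\one_\ell\le M+1$ after Step 4, and at most $2t$ records are marked, so Lemma~\ref{lem:list} gives (e).

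It remains to restore (b) after a push. A level whose test in Step 5 is negative has mass at most $\ell+1+\xi$, by (c). Every other level that received $\Push(q)$ then receives $\Pop(\one)$. This leaves each of its stacks no higher than at the start of the round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the Frieze/Kannan stacks, with
\[
b=2,\qquad L=\lceil\log_2k\rceil,\qquad\xi=\frac{\alpha}{4L},\qquad T_\ell=2\xi,\qquad J(\ell)=\{\ell,\dots,L\}.
\]
For general databases take $\theta=N^{-1/3}$. For databases without repeated records take $\theta=1/n$ and $H=0$. In both cases $t=\tO(\sqrt{N\theta})$, and $n\ge\Gamma N^{1/3}$ ensures $n\ge t$. The space and time bounds follow from \eqref{eq:space}, where the term $1/\theta$ is absent when $H=0$. Privacy is Theorem~\ref{thm:priv}. A push adds mass at most $\xi$, so Lemma~\ref{lem:good} applies, and we assume its conclusions.

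We first show that the mechanism does not halt. Fix a node at level $\ell\ge1$ and let
\[
\Phi=\|w_{\ell-1}-w_\ell\|_2^2 .
\]
Level $\ell-1$ is not emptied during the life of this node, and $w_{\ell-1}\in[0,Z\mu]^\X$ always. When the node is created, $\Phi\le\|w_{\ell-1}\|_\infty|w_{\ell-1}|\le2\theta M$.

An operation triggered at a deeper level changes neither hypothesis. One triggered at a shallower level is applied to both, so it does not increase $\Phi$, by Lemma~\ref{lem:fk}(ii). Now consider a positive report of the node itself. In Step 2, its true value is at least $T_\ell-\xi=\xi$. In Step 5, we have $|w_\ell|\ge\ell+1-\xi$. At that moment $|w_{\ell-1}|\le\ell+\xi$, because level $\ell-1$ either received no push or has just reported negative. Hence $\one(w_\ell-w_{\ell-1})\ge\xi$. In both cases Lemma~\ref{lem:fk}(i), with $w^*=w_{\ell-1}$, shows that the resulting operation lowers $\Phi$ by at least $\xi^2/N$. So the node triggers at most $2MN\theta/\xi^2<B-1$ operations, and it never reaches $B$ positive reports.

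In any round, both tests in Step 2 are negative at levels $1,\dots,j-1$. Thus $|q(w_\ell-w_{\ell-1})|\le3\xi$ at each of these levels. By (d), the answer is within $3L\xi+\xi/2\le\alpha$ of $q(H)+q(w_0)=q(P)$.
\end{proof}

\begin{remark}\label{rem:few}
For few queries the root alone suffices. Take $L=0$, $H=0$, $b=k$, $B=1$ and $\xi=\alpha/4$, and answer every query by $\widehat q_0+\Lap(\sigma)$. Lemmas~\ref{lem:node} and~\ref{lem:gen} then recover the known space bound $\tO(\sqrt k)$ for $n\ge\Gamma\sqrt k$.
\end{remark}

\begin{remark}
The edges of a simple graph $(V,E)$ form a database without repeated records, with $N=\binom{|V|}2$ and $n=|E|$ public. Counting the edges between two disjoint vertex sets is a counting query. So if $|E|\ge\Gamma|V|^{2/3}$, then $k$ adaptive cut queries can be answered privately, with error $\alpha|E|$, in space $\tO(|V|/\sqrt{|E|})$. For a dense graph and polynomially many queries, this is far less than the space needed to write down one cut. We do not claim that the bound is optimal for cuts.
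\end{remark}

\section{An Iterative Database Construction for Smaller Databases}

When $n$ is below $N^{1/3}$, the database cannot pay for the number of corrections that Frieze/Kannan makes. We trade memory for fewer corrections by letting the weight of a token grow with its depth, up to a factor $R$. Take
\[
Z=\infty,\qquad\eta=\frac{\xi}{2(M+1)},\qquad\mu=\frac\eta N,\qquad f(d)=\mu\min\{R,(1+\eta)^d\}.
\]
Short stacks now behave like multiplicative weights, and tall stacks like Frieze/Kannan. Write $\psi(h)=\sum_{d<h}f(d)$, so that $w(x)=\psi(h(x))$. Since $f(d+1)\le(1+\eta)f(d)$, induction gives $f(d)\le\mu+\eta\psi(d)$. Therefore
\begin{equation}\label{eq:step}
\sum_xf(h(x))\le\eta(1+|w|)\le\xi/2\qquad\text{whenever }|w|\le M .
\end{equation}

\begin{lemma}\label{lem:mw}
Let $0\le w_0\le\theta$ and $|w_0|\le1$. Starting from empty stacks, consider a sequence of operations during which $|w|\le M$. Suppose that $q(w_0-w)\ge\xi$ before each $\Push(q)$ and $q(w-w_0)\ge\xi$ before each $\Pop(q)$. Then the sequence has fewer than $B-1$ operations.
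\end{lemma}

\begin{proof}
Let $\Phi=\sum_x\sum_{d<h(x)}(\psi(d)-w_0(x))$, which is initially $0$. A push changes $\Phi$ by $q(w-w_0)\le-\xi$. A pop changes the term of a point with $q(x)=1$ by at most $w_0(x)-w(x)+f(h(x))$. For a nonempty stack this holds because $f$ is nondecreasing, and for an empty stack because $w_0(x)\ge0$. By \eqref{eq:step}, a pop therefore changes $\Phi$ by at most $-\xi/2$.

Let $h^*$ be the least $h$ with $\psi(h)\ge\theta$. Only terms with $d<h^*$ can be negative, so $\Phi\ge-h^*|w_0|\ge-h^*$. The weight $f(d)$ equals $R\mu$ once $d\ge2(\ln R)/\eta$. Hence $h^*\le2+(2\ln R+N\theta/R)/\eta$. As $M\ge4$, the number of operations is at most
\[
\frac{2h^*}\xi\le\frac{10M}{\xi^2}\Big(1+\ln R+\frac{N\theta}R\Big)<B-1 .\qedhere
\]
\end{proof}

These updates are not nonexpansive, so we no longer pass corrections down the cascade. Each level is instead compared with $w_0$. The error then doubles from level to level, and we use a shallower tree to compensate.

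\begin{proof}[Proof of Theorem~\ref{thm:trade}(b)]
Let $u=n/\Gamma'\in[1,N^{1/3}]$. Use the stacks above, with
\[
\theta=\frac1u,\qquad R=\frac N{u^3},\qquad L=\Big\lceil\sqrt{\log_2k}\,\Big\rceil,\qquad b=2^L,\qquad\xi=\frac{\alpha}{3\cdot2^L},\qquad J(\ell)=\{\ell\}.
\]
Put $e_\ell=3(2^\ell-1)\xi$ and $T_\ell=e_{\ell-1}+2\xi$. Since $N\theta/R=u^2$, we have $t=2^{O(L)}\tO(u)\le n$. By \eqref{eq:space}, the space is $2^{O(L)}\tO(N/u^2)=2^{O(L)}\tO(N/n^2)$. Privacy is Theorem~\ref{thm:priv}. Lemma~\ref{lem:good} applies, by \eqref{eq:step} and because $\theta=\Gamma'/n$, and we assume its conclusions.

Fix a round. For $\ell<j$ both tests in Step 2 are negative, so by induction
\[
|q(w_\ell-w_0)|\le e_{\ell-1}+T_\ell+\xi=e_\ell .
\]
The answer therefore has error at most $e_L+\xi/2\le\alpha$. A positive test at level $j$ has true value at least $e_{j-1}+\xi$. So $q(w_j)$ differs from $q(w_0)$ by at least $\xi$, in the direction that the operation corrects. A positive report in Step 5 gives $\one(w_j-w_0)\ge j-\xi\ge\xi$. Lemma~\ref{lem:mw} thus applies to every node, and the mechanism does not halt.
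\end{proof}

\section{Lower Bounds on Space}\label{sec:lower}

One attack proves all of our lower bounds. To cover them together, we let the mechanism read \emph{side information} $W$ in every round, in addition to its $S$-bit state. The side information includes the random tape and the initial state, and it is the mechanism's only access to the data. We may assume that answers lie in $[0,1]$.

\subsection{The Attack}

Identify a subset of $\X$ with $[m]\times[K]$. All queries vanish outside it. Each \emph{user} $i\in[m]$ has an independent uniform \emph{key} $z_i\in[K]$. The answers must be accurate for a distribution $P$ supported on the points $(i,z_i)$. We specify the joint law of $(z,P,W)$ in Section~\ref{sec:apply}.

The analyst knows the keys. It draws fair bits $\chi_1,\dots,\chi_m$, independent of each other and of $(z,P,W)$, and calls user $i$ \emph{active} if $\chi_i=1$. Every user starts with score $0$. Let $k_0=(1500m)^2$ and $\tau=20\sqrt{k_0}$. In round $s=1,\dots,k_0$, the analyst does the following.
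\begin{enumerate}
\item Draw $p_s$ uniformly from $[-1,1]$. For every user $i$, draw an independent $u_{s,i}\in\{\pm1\}$ with mean $p_s$.
\item Draw a table $v_s\in\{\pm1\}^{m\times K}$ with independent entries. If $i$ is active and has not been accused, entry $(i,z_i)$ has mean $u_{s,i}/2$. All other entries have mean $0$. Ask $q_s=(1+v_s)/2$.
\item On receiving the answer $A_s$, draw $a_s\in\{\pm1\}$ with mean $2A_s-1$.
\item Add $a_s(u_{s,i}-p_s)$ to the score of each user $i$ who has not been accused. \emph{Accuse} every user whose score has reached $\tau$.
\end{enumerate}

Let $\rho$ be the expected $P$-mass of the points $(i,z_i)$ whose users are ever accused. We first show that accuracy forces $\rho$ to be large. The identity \eqref{eq:fp} below is a standard fingerprinting lemma \cite{SU15,BSU17}.

\begin{lemma}\label{lem:many}
If $\E|A_s-q_s(P)|\le1/30$ for every $s\le k_0$, then $\rho>1/20$.
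\end{lemma}

\begin{proof}
Condition on everything before round $s$, and let $U$ be the set of users not yet accused. The sign $a_s$ depends on $p_s$ only through $(u_{s,i})_{i\in U}$. These bits have probability mass function $\prod_{i\in U}(1+p_su_{s,i})/2$. So $g(p)=\E[a_s\mid p_s=p]$ is a polynomial, and differentiating the product gives
\[
(1-p^2)g'(p)=\E\Big[a_s\sum_{i\in U}(u_{s,i}-p)\ \Big|\ p_s=p\Big].
\]
Integrating by parts over $[-1,1]$ yields
\begin{equation}\label{eq:fp}
\E\Big[a_s\sum_{i\in U}(u_{s,i}-p_s)\Big]=2\,\E[a_sp_s].
\end{equation}
No score ever exceeds $\tau+2$. Removing the conditioning and summing over rounds, we get $2\sum_s\E[a_sp_s]\le m(\tau+2)$.

Given the past, $p_sv_s(i,z_i)$ has mean $\E[p_s^2]/2=1/6$ if $i$ is active and not accused, and mean $0$ otherwise. The active users have expected $P$-mass $1/2$. Hence
\[
\E[a_sp_s]\ge\E[p_s(2q_s(P)-1)]-\frac2{30}\ge\frac16\Big(\frac12-\rho\Big)-\frac1{15}.
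\]
If $\rho\le1/20$, the right side is at least $1/120$. Then $k_0\le60m(\tau+2)\le1320m\sqrt{k_0}$, contradicting the choice of $k_0$.
\end{proof}

\subsection{Few Users Are Accused}

Let $Y_i$ consist of $W$, the bits $(\chi_j)_{j\ne i}$, and the keys of the \emph{active} users other than $i$. Let $\Delta_i$ be the total variation distance between the law of $(Y_i,z_i)$ and the product of its two marginals. Put $\Delta=\frac1m\sum_i\Delta_i$.

\begin{lemma}\label{lem:fewacc}
For every mechanism with $S$ bits of state,
\[
\frac1m\sum_{i=1}^m\Pr[i\text{ is accused}]\le\frac1{400}+\Delta+\sqrt{\frac{k_0(S+1)}{mK}} .
\]
\end{lemma}

\begin{proof}
Let $O_s$ be the pair formed by $a_s$ and the state after round $s$. It has $S+1$ bits. The history $\Pi=(p_s,u_s,O_s)_{s\le k_0}$ determines all accusations. It does not include the tables.

Fix $i$. The interaction is generated from $W$, the bits $\chi$, and the active keys alone. So given $Y_i=Y$ and $\chi_i=0$, the history has a law $\mathbb{Q}_Y$ that does not depend on $z_i$. Given $Y_i=Y$, $\chi_i=1$ and $z_i=y$, it has a law $\mathbb{P}_{Y,y}$, which the same process defines for every pair $(Y,y)$. The bit $\chi_i$ is independent of $(Y_i,z_i)$.

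Under $\mathbb{Q}_Y$, the table does not use $u_{s,i}$. So $u_{s,i}$ is independent of $a_s$ given $p_s$ and the past, and the score of $i$ is a martingale whose increments have variance at most $1$. By Kolmogorov's maximal inequality, $i$ is accused with probability at most $k_0/\tau^2=1/400$.

Now let $\chi_i=1$. Replacing $z_i$ by an independent uniform key changes the probability of accusation by at most $\Delta_i$. By Pinsker's and Jensen's inequalities, for either value of $\chi_i$ we obtain
\begin{equation}\label{eq:acc}
\Pr[i\text{ is accused}\mid\chi_i]\le\frac1{400}+\Delta_i+\sqrt{\kappa_i},
\qquad\kappa_i=\frac1K\sum_{y=1}^K\E\,\KL(\mathbb{Q}_{Y_i}\,\|\,\mathbb{P}_{Y_i,y}).
\end{equation}

We bound $\kappa_i$ by the chain rule. The pair $(p_s,u_s)$ has the same conditional law under both measures. Fix this pair and the earlier history. The laws of the two tables then differ at most in entry $(i,y)$. Let $V$ be the law of $O_s$ when this entry is uniform. Its law given that the entry is $\pm1$ has density $1\pm r$ with respect to $V$, for some function $r$ with $|r|\le1$ and $\E_Vr=0$. Under $\mathbb{Q}_Y$ the law of $O_s$ is $V$. Under $\mathbb{P}_{Y,y}$ it is $V$ if $i$ has been accused, and otherwise it has density $1+u_{s,i}r/2$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the relative entropy of this step is at most $\E_Vr^2/4$. On the other hand, the mutual information between $O_s$ and the uniform entry is
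\[
\E_V\Big[\frac{1+r}2\ln(1+r)+\frac{1-r}2\ln(1-r)\Big]\ge\frac{\E_Vr^2}{2}.
\]

Let $F_s$ consist of $W$, all the bits $\chi$, all the active keys, the history before round $s$, and $(p_s,u_s)$. This variable does not depend on the choice of $i$. On the event $\chi_i=0$, it is exactly what we conditioned on above. That event has probability $1/2$, so
\[
\kappa_i\le\frac1{2K}\sum_{y,s}I\big(O_s;v_s(i,y)\mid F_s,\chi_i=0\big)
\le\frac1K\sum_{y,s}I\big(O_s;v_s(i,y)\mid F_s\big).
\]
The entries of $v_s$ are independent given $F_s$. Therefore
\[
\sum_{i,y}I\big(O_s;v_s(i,y)\mid F_s\big)\le I(O_s;v_s\mid F_s)\le S+1 .
\]
It follows that $\sum_i\kappa_i\le k_0(S+1)/K$. Average \eqref{eq:acc} over $i$ and use the concavity of the square root.
\end{proof}

The next lemma depends on having idle users. If all users were active and $W$ were the sum of the keys modulo $K$, then $Y_i$ would determine $z_i$ for every $i$.

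\begin{lemma}\label{lem:advice}
We have $\Delta\le\sqrt{I(z;W)/m}$.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$ let $\iota(\lambda)=\sum_i\E_A\,I(z_i;W\mid z_A)$, where $A$ contains each $j\ne i$ independently with probability $\lambda$. The keys are independent, so $I(z_i;W\mid z_A)=I(z_i;W,z_A)$, which is monotone in $A$. Thus $\iota$ is nondecreasing. Give the users independent uniform labels in $[0,1]$ and apply the chain rule in the order of the labels. Averaging over the labels gives $I(z;W)=\int_0^1\iota(\lambda)\,d\lambda$. Hence
\[
\sum_iI(z_i;Y_i)=\iota(1/2)\le2I(z;W).
\]
Pinsker's inequality gives $\Delta_i\le\sqrt{I(z_i;Y_i)/2}$, and concavity completes the proof.
\end{proof}

\subsection{Consequences}\label{sec:apply}

An $(\alpha,\beta)$-accurate mechanism has expected error at most $\alpha+\beta$ on each query. This holds for every database and analyst, so it also holds when both are drawn at random.

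\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $m=10^4(S+1)$ and $K=k_0$. If the first bound fails and $c$ is small enough, then $n\ge m$, $k\ge k_0$ and $N\ge mK$. Assign records $j=1,\dots,n$ to users $i_j$ as evenly as possible, and let $x_j=(i_j,z_{i_j})$. Each user has $P$-mass at most $2/m$.

The side information is the random tape and the initial state, so $I(z;W)\le S$. By Lemmas~\ref{lem:fewacc} and~\ref{lem:advice},
\[
\rho\le2\Big(\frac1{400}+\frac1{100}+\frac1{100}\Big)<\frac1{20}.
\]
This contradicts Lemma~\ref{lem:many}.

If the second bound fails, then $n\ge m$, $k\ge k_0$ and $N\ge nK$. Identify a subset of $\X$ with $[n]\times[K]$. Use the distinct records $x_j=(j,z_{i_j})$, and ask the query $(j,y)\mapsto q_s(i_j,y)$ in round $s$. The correct answers are the same as before, and so is the contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(a)]
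Set $m=400n$ and $K=400^2k_0(S+1)/m$. Then $k_0=O(n^2)$ and $mK=O(n^2(S+1))$. So if the bound fails, we have $k\ge k_0$ and $N\ge mK$. Draw $i_1,\dots,i_n$ independently and uniformly from $[m]$, and let $x_j=(i_j,z_{i_j})$. Let $W$ contain the whole database.

If $i$ is not among the $i_j$, then $z_i$ is uniform given $Y_i$. So $\Delta\le n/m=1/400$. By Lemma~\ref{lem:fewacc}, a uniform user chosen independently of the interaction is accused with probability at most $3/400$.

The analyst uses the keys but not the indices $i_j$. Let $D'$ be $D$ with its $j$th record replaced by $(i',z_{i'})$, for a fresh uniform $i'$. Then $(z,D')$ has the same law as $(z,D)$, and $i_j$ is independent of the interaction on $D'$. Apply privacy for each fixed value of the keys and indices, and average:
\[
\Pr[i_j\text{ is accused on }D]\le e\Pr[i_j\text{ is accused on }D']+\frac1{40}\le\frac{3e}{400}+\frac1{40}<\frac1{20}.
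\]
Thus $\rho<1/20$, contradicting Lemma~\ref{lem:many}.
\end{proof}

In \emph{adaptive data analysis}, the records are independent samples from an unknown distribution on $\X$. The answers must be accurate for that distribution, and privacy is not required.

\begin{corollary}
Let $s^*=\min\{\sqrt k,N^{1/3}\}$. Adaptive data analysis for $k$ counting queries is possible with $\tO(s^*)$ samples and space. Conversely, let $\alpha+\beta\le1/30$. Every $(\alpha,\beta)$-accurate mechanism has $S+1\ge cs^*$, however many samples it reads during setup. If it has $n$ samples and $k\ge Cn^2$, then $S+1\ge cN/n^2$, even if the samples are stored free of charge.
\end{corollary}

\begin{proof}
By the transfer theorem of \cite{BNSSSU16}, a mechanism that is $(c\alpha,c\alpha\beta)$-differentially private and $(c\alpha,c\alpha\beta)$-accurate for its sample is $(\alpha,\beta)$-accurate for the distribution. Theorem~\ref{thm:upper} and Remark~\ref{rem:few} then give the upper bound.

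For the lower bounds, let $P$ be uniform on the $m$ points $(i,z_i)$, and draw the samples from $P$. Now $\rho$ is exactly the quantity bounded in Lemma~\ref{lem:fewacc}. With $m$, $K$ and $W$ as in the two preceding proofs, it is at most $9/400$ and $3/400$ respectively. Each contradicts Lemma~\ref{lem:many}.
\end{proof}

Two gaps remain. We do not know whether the factor $2^{O(\sqrt{\log k})}$ in Theorem~\ref{thm:trade}(b) can be made polylogarithmic. One route would be a stack structure that converges as quickly as multiplicative weights and is also nonexpansive. We also leave open the optimal dependence of the space on $\alpha$.

\end{document}
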